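# Defensive Sampling Is Asymptotically Minimax Optimal for Maintaining the Effective Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy search with multiple importance sampling reuses old trajectories and adds on-policy ("defensive") ones whenever the effective sample size (ESS) falls below a threshold. We determine the worst-case cost of meeting this requirement along an arbitrary sequence of $K$ policies. Count trajectories in units of the threshold, and suppose that $C$ units would suffice in hindsight. Without source data, for fixed $C>1$ and $K\to\infty$, the minimax online cost is

$$(\kappa+o(1))\sqrt{K\,(C-1-\ln C)},\qquad 1.066<\kappa<1.069 .$$

Adding the smallest sufficient defensive batch attains this cost. No rule has a better constant, even if it knows the dynamics and may run any behavior policy. The same law holds for sequential policy evaluation with arbitrary estimators, for bounded returns and in the limit of vanishing error. With source data, we prove matching bounds against a benchmark that must reach at least twice the threshold. In contrast, the linear batch-size formula of Tirinzoni et al. (2019), evaluated with exact moments, can cost $0.99K$ when $C=4$.

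## 1. Introduction

Trajectories collected under earlier policies, or in related tasks, can be reweighted to estimate the return and the gradient of the current policy. Tirinzoni et al. (2019) build a transfer algorithm on this idea. It pools all trajectories through multiple importance sampling (MIS), and at each iteration it runs the current policy just enough to raise the ESS to a threshold $\mathrm{ESS}_{\min}$. Their Proposition A.2 gives a formula for the size of this defensive batch.

This scheme might be improved in two ways. The formula might overshoot. More fundamentally, the current policy might be the wrong one to run, since most of its trajectories may fall where the dataset is already rich. A behavior policy aimed at the gaps seems more economical.

We settle both questions in the worst case over tasks and policy sequences.

1. The smallest sufficient defensive batches are square-summable, with a bound that depends only on a hindsight optimum (Theorem 3.1).
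2. The resulting cost is asymptotically optimal among all online rules, including the constant (Theorem 3.2). Without source data, the best competitive ratio is about $0.34\sqrt K$ (Corollary 3.1).
3. With exact moments, the original formula can lose a further factor of order $\sqrt K$, already for Gaussian policies (Proposition 3.1).
4. For evaluating a fixed sequence of policies to high accuracy, with bounded returns and no source data, no adaptive procedure or alternative estimator improves the constant. A procedure that does not know the dynamics attains it (Theorem 4.1).

The upper bounds on the cost hold for every realized sequence, including one produced by gradient steps. The lower bounds use adversarial sequences, and we do not claim that gradient ascent generates them. All proofs are in Appendix B.

## 2. Preliminaries

**Designs and ESS.** In a finite-horizon task, a policy $\pi$ induces a trajectory density $p_\pi$. We identify densities with their measures. A *design* is a combination $m=\sum_j n_jp_{\pi_j}$ with $n_j\ge0$. It describes a dataset of $|m|=\int m$ trajectories, $n_j$ of which come from $\pi_j$. Let

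$$I(p,m)=\int\frac{p^2}{m},\qquad \mathrm{ESS}(p,m)=\frac1{I(p,m)},$$

where $0/0=0$ and $a/0=\infty$ for $a>0$. This is the ESS measure $n/d_2(p\|q_{\boldsymbol\alpha})$ of Tirinzoni et al. (2019), with $n=|m|$ and $q_{\boldsymbol\alpha}=m/n$.

Consider a fixed design with integer counts and $I(p,m)<\infty$, and returns $\mathcal R_i\in[-1,1]$. The balance-heuristic estimator $\sum_i\mathcal R_i\,p(\tau_i)/m(\tau_i)$ (Veach & Guibas, 1995) is unbiased for the expected return under $p$. Summing second moments shows that its variance is at most $I(p,m)$.

**The online problem.** The ESS is homogeneous in $m$. Until Section 4, we therefore count trajectories in units of $\mathrm{ESS}_{\min}$ and allow real batch sizes.

Source data, possibly from other tasks, are free and are described by an integrable function $m_0\ge0$. At iteration $t=1,\dots,K$, a target policy with trajectory density $p_t$ is revealed. A *rule* then adds to $m_{t-1}$ a design of mass $n_t$, obtaining $m_t$. It may use any policies and may know the task, but it does not see future targets. The rule is *valid* if $I(p_t,m_t)\le1$ for all $t$. Its cost is $N=\sum_tn_t$.

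The cost of reaching $\sigma$ times the threshold in hindsight is

$$\mathrm{OPT}_\sigma=\inf\{|\nu|:\ \nu\text{ a design},\ I(p_t,m_0+\nu)\le1/\sigma\text{ for all }t\}.$$

When $m_0=0$ we write $\mathrm{OPT}=\mathrm{OPT}_1$. In that case $1\le\mathrm{OPT}\le K$ and $\mathrm{OPT}_\sigma=\sigma\,\mathrm{OPT}$.

**The constants.** Let $\Phi(C)=C-1-\ln C$. For a finite nonzero sequence $w\ge0$ with partial sums $S_t=w_1+\dots+w_t$, define

$$F(w)=\sum_t\frac{w_t^2}{S_t},\qquad \kappa=\sup_w\frac{F(w)}{\|w\|_2}.$$

**Lemma 2.1.** $16/15\le\kappa<1.069$.

## 3. The Cost of Maintaining the ESS

### 3.1. The Minimal Defensive Rule

The *minimal defensive rule* sets

$$n_t=\min\{n\ge0:\ I(p_t,m_{t-1}+np_t)\le1\},\qquad m_t=m_{t-1}+n_tp_t .$$

The map $n\mapsto I(p_t,m_{t-1}+np_t)\in[0,\infty]$ is continuous, nonincreasing and at most $1/n$. Hence $n_t\le1$, and

$$m_t\ge m_{t-1}+n_tp_t,\qquad I(p_t,m_t)\ge1\ \text{ whenever }n_t>0. \tag{1}$$

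Our analysis uses nothing else about the rule.

**Theorem 3.1.** *In any task and for any targets, let $n_t\ge0$ and $m_t$ satisfy (1).*

*(i) For any source data and any $\sigma\ge2$,*

$$\sum_tn_t^2\le\kappa^2\,\frac{\mathrm{OPT}_\sigma}{\sigma},\qquad\text{and hence}\qquad N\le\kappa\sqrt{K\,\mathrm{OPT}_\sigma/\sigma}.$$

*(ii) If $m_0=0$ and $\mathrm{OPT}\le C$, then*

$$N\le U(K,C):=\inf_{0<\delta<1/2}\left\{\kappa\sqrt{K\,\frac{\Phi(C)+2\delta C}{1-2\delta}}+\frac C{\delta^2}\right\}.$$

Without source data, part (i) gives $N\le\kappa\sqrt{K\,\mathrm{OPT}}$ for every $K$.

### 3.2. A Matching Lower Bound

A *one-step task* draws a state uniformly from a finite set and ends after one action.

**Theorem 3.2.** *In each case below, for all large $K$ there are a one-step task with finitely many actions and a finite family of target sequences with the stated properties. The terms $o(1)$ vanish as $K\to\infty$.*

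*(i) Fix $C>0$ and $\sigma\ge2$. For suitable source data, all sequences have $\mathrm{OPT}_\sigma\le C$, and every rule valid on the family has $N\ge(\kappa-o(1))\sqrt{KC/\sigma}$ on one of them.*

*(ii) Fix $C>1$ and let $m_0=0$. All sequences have $\mathrm{OPT}\le C$, and every rule valid on the family has $N\ge(\kappa-o(1))\sqrt{K\Phi(C)}$ on one of them.*

*Both bounds also hold for the expected cost of randomized rules.*

The obstacle is that a rule cannot choose the state. When the target changes in a few states, only the episodes that land there help. A designer who knows the future uses the other episodes to prepare for later changes.

**Corollary 3.1.** *Let $m_0=0$ and $K\to\infty$. For fixed $C>1$, the minimax cost over tasks and sequences with $\mathrm{OPT}\le C$ is $(\kappa+o(1))\sqrt{K\Phi(C)}$. The minimax value of $N/\mathrm{OPT}$ over all tasks and sequences is*

$$(\kappa\gamma+o(1))\sqrt K,\qquad \gamma=\max_{C\ge1}\frac{\sqrt{\Phi(C)}}{C},\qquad 0.340<\kappa\gamma<0.342 .$$

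*The minimal defensive rule attains both values without knowing $K$ or $C$.*

### 3.3. Gaussian Policies and the Linear Rule

Proposition A.2 of Tirinzoni et al. (2019) divides the ESS deficit by a slope $\min\{1,c\}$. With exact moments of mean-one importance weights $W$, their constant is $c=\mathbb E[W^3]/\mathbb E[W^2]^2$, which is at least one by Cauchy–Schwarz. Apart from rounding up and a minimum batch size, the formula thus becomes the *linear rule*, which takes a defensive batch of size

$$n_t=\big(1-\mathrm{ESS}(p_t,m_{t-1})\big)_+ .$$

**Proposition 3.1.** *Consider the one-step task with $k$ states and real actions. Let the targets be Gaussian policies $\pi_\theta(\cdot|s)=\mathcal N(\theta_s,1)$, with $K=k^2$ and $m_0=0$. Every valid rule has $N\ge0.45\sqrt K$ on some sequence with $\mathrm{OPT}\le4$. The linear rule has $N\ge0.99K$ on some such sequence.*

On every sequence with $\mathrm{OPT}\le 4$, the minimal defensive rule costs less than $2.14\sqrt K$. Discarding all old data costs $K$. Linearizing the ESS equation can therefore forfeit almost the whole benefit of reuse.

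## 4. Unknown Models and Arbitrary Estimators

So far the ESS was known exactly and was the only measure of accuracy. We now remove both assumptions and count actual episodes.

In *sequential policy evaluation*, policies $\pi_1,\dots,\pi_K$ are fixed in advance and revealed one at a time. Their action densities can be evaluated, and there are no source data. The return of an episode lies in $[-1,1]$, and its law given the trajectory is unknown. After seeing $\pi_t$, a procedure may run any policies adaptively, and it then reports an estimate $\widehat J_t$ of the expected return $J(\pi_t)$. It is *$\varepsilon$-accurate* if $\mathbb E(\widehat J_t-J(\pi_t))^2\le\varepsilon^2$ for every $t$. Let $\mathcal T$ be its total number of episodes.

**Theorem 4.1.** *Fix $C>1$.*

*(i) For $\varepsilon<1/9$, the procedure of Appendix A is $\varepsilon$-accurate for every task and sequence. It knows neither the dynamics nor $C$, and*

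$$\limsup_{\varepsilon\to0}\ \sup_{\mathrm{OPT}\le C}\varepsilon^2\,\mathbb E\mathcal T\le U(K,C)=(\kappa+o(1))\sqrt{K\Phi(C)} .$$

*(ii) Take the task and family of Theorem 3.2(ii). Any procedures that are $\varepsilon$-accurate on this family for all $\pm1$-valued return laws satisfy*

$$\liminf_{\varepsilon\to0}\ \sup\ \varepsilon^2\,\mathbb E\mathcal T\ge(\kappa-o(1))\sqrt{K\Phi(C)},$$

*even if they know the dynamics. The supremum is over the family and these return laws.*

Here $\varepsilon\to0$ first, and $o(1)$ refers to $K\to\infty$.

## 5. Related Works

Defensive mixtures are due to Hesterberg (1995), and Owen & Zhou (2000) combine them with MIS and control variates. He & Owen (2014) optimize mixture proportions. Tucker & Joachims (2023) choose a logging policy that best complements an existing dataset for given targets. The ESS requirement that we study comes from Tirinzoni et al. (2019), whose batch-size analysis concerns a single iteration.

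Dann et al. (2023) and Chen et al. (2025) evaluate many policies that are all known in advance. The bound of Chen et al. is governed by an occupancy-measure analogue of $\mathrm{OPT}$. Theorem 4.1 gives the worst-case price of receiving the policies one at a time. Li et al. (2015) prove minimax bounds for a single target and a fixed logging policy.

The closest techniques come from coverability. Xie et al. (2023) control sums of density ratios along a policy sequence by a pointwise potential argument, under a uniform density-ratio bound and with a logarithmic loss. The $L_1$-coverage objective of Amortila et al. (2024) is, up to normalization, $I(p,m+np)$ for occupancy measures. They bound its optimum for a known policy class, including a square-root bound under a second-moment condition.

Our upper bound follows this pointwise approach. The finiteness of $\kappa$ already follows from the summation inequality used for adaptive learning rates (Auer et al., 2002), which gives $\kappa\le2$. To our knowledge, the sharp constant, the function $\Phi$ and the matching lower bound for all online procedures are new.

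Montenegro et al. (2026) prove convergence rates for policy gradients with trajectory reuse. They also analyze the bias that arises when targets depend on the reused data. This bias is the reason Theorem 4.1 assumes a fixed sequence.

## 6. Conclusion

In the worst case over tasks and policy sequences, defensive sampling cannot be improved even by a constant factor as the number of iterations grows, provided that the batch size solves the ESS equation. The linearized formula can be worse by a factor of order $\sqrt K$. Whether sequences generated by a particular policy gradient method admit a smaller cost remains open.

## References

- Amortila, P., Foster, D. J., and Krishnamurthy, A. Scalable online exploration via coverability. *ICML*, 2024.
- Auer, P., Cesa-Bianchi, N., and Gentile, C. Adaptive and self-confident on-line learning algorithms. *JCSS*, 2002.
- Chen, Y., Pacchiano, A., and Paschalidis, I. C. Multiple-policy evaluation via density estimation. *ICML*, 2025.
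- Dann, C., Ghavamzadeh, M., and Marinov, T. V. Multiple-policy high-confidence policy evaluation. *AISTATS*, 2023.
- He, H. Y. and Owen, A. B. Optimal mixture weights in multiple importance sampling. arXiv:1411.3954, 2014.
- Hesterberg, T. Weighted average importance sampling and defensive mixture distributions. *Technometrics*, 1995.
- Li, L., Munos, R., and Szepesvári, C. Toward minimax off-policy value estimation. *AISTATS*, 2015.
- Montenegro, A., Mansutti, F., Mussi, M., Papini, M., and Metelli, A. M. Reusing trajectories in policy gradients enables fast convergence. *ICML*, 2026.
- Owen, A. and Zhou, Y. Safe and effective importance sampling. *JASA*, 2000.
- Tirinzoni, A., Salvini, M., and Restelli, M. Transfer of samples in policy search via multiple importance sampling. *ICML*, 2019.
- Tucker, A. D. and Joachims, T. Variance-minimizing augmentation logging for counterfactual evaluation in contextual bandits. *WSDM*, 2023. arXiv:2202.01721.
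- Veach, E. and Guibas, L. J. Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*, 1995.
- Xie, T., Foster, D. J., Bai, Y., Jiang, N., and Kakade, S. M. The role of coverage in online reinforcement learning. *ICLR*, 2023.

## A. Computing the Batch Size from Samples

In this appendix, designs count actual episodes. For $\varepsilon<1/9$, set

$$\eta=\sqrt\varepsilon,\qquad D=\frac1{\varepsilon^2-4\varepsilon^3},\qquad D'=\frac{1+\eta}{1-\eta}\,D\le2D,\qquad \ell=\left\lceil\frac{\sqrt{6D\ln(2K/\varepsilon^3)}}{\eta}\right\rceil .$$

At iteration $t$, write

$$I_t(n):=I(p_t,m_{t-1}+np_t)=\mathbb E_{\tau\sim p_t}\left[\frac1{n+m_{t-1}(\tau)/p_t(\tau)}\right].$$

The transition densities cancel in $m_{t-1}/p_t$ and in the MIS weights, so no model is needed. The procedure has three steps.

1. Run $\pi_t$ for $\ell$ pilot episodes, and let $\widehat I_t(n)$ be the empirical version of $I_t(n)$. The pilots are not added to the dataset.
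2. Let $n_t=\min\{n\ge\ell:\widehat I_t(n)\le(1-\eta)/D\}$. Add $\lceil n_t\rceil$ fresh episodes of $\pi_t$, so that $m_t=m_{t-1}+\lceil n_t\rceil p_t$.
3. Report the balance-heuristic estimate, clipped to $[-1,1]$.

## B. Proofs

### B.1. Proof of Lemma 2.1

The sequence $w=(2,2,1)$ has $F(w)=16/5$ and $\|w\|_2=3$, which gives the lower bound.

Optimizing over the scale of $w$ shows that $\kappa^2/4=\sup_w\{F(w)-\|w\|_2^2\}$. With $x_0=0$ and $x_t=S_t$, the quantity to bound is

$$H=\sum_t(x_t-x_{t-1})^2\,\frac{1-x_t}{x_t}.$$

Deleting the points above $1$ and appending copies of $1$ does not decrease $H$. So we may assume that there are at least two points and that the last equals $1$. The first two terms sum to

$$x_2(1-x_2)+x_1(x_2-x_1)(2-1/x_2).$$

If $x_2\le1/2$, deleting $x_1$ does not decrease $H$. We may therefore assume $x_2>1/2$. Since $x_1(x_2-x_1)\le x_2^2/4$, the first two terms then sum to at most $3x_2/4-x_2^2/2$.

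For a later term, write $u=1-x_{t-1}\le1/2$ and $1-x_t=vu$ with $v\in[0,1]$. The term equals

$$\frac{u^3(1-v)^2v}{1-vu}\le\frac{u^3(1-v)^2v}{1-v/2}\le\frac{u^3-(vu)^3}{5}.$$

The last step follows from $2-9v+11v^2-v^3\ge0$ on $[0,1]$. Indeed, this polynomial is at least $2(1-9v/4)^2$ for $v\le7/8$, and at least $(2v-1)(5v-2)>0$ for $v\ge7/8$.

The bounds on the later terms telescope. Now writing $u=1-x_2\in[0,1/2]$, we obtain

$$H\le\frac9{32}-\frac12\Big(u-\frac14\Big)^2+\frac{u^3}5 .$$

The right-hand side is concave on $[0,1/2]$. Its maximum, at $u=(5-\sqrt{10})/6$, is below $0.2855$. Hence $\kappa^2<1.142<1.069^2$. ∎

### B.2. Proof of Theorem 3.1

For every $w\ge0$ and $z>0$, the definition of $\kappa$ gives

$$\sum_tw_t^2\Big(\frac2{S_t}-\frac1z\Big)\le2\kappa\|w\|_2-\frac{\|w\|_2^2}z\le\kappa^2z. \tag{2}$$

We apply this at each trajectory $\tau$ with $w_t=n_tp_t(\tau)$, omitting terms with $w_t=0$. When $n_t>0$ we have $I(p_t,m_t)\le1/n_t$, so the integrals below are finite. Each comparator $\mu$ below has $I(p_t,\mu)<\infty$, so we may restrict them to $\{\mu>0\}$.

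**Part (i).** Let $\nu$ be feasible for $\mathrm{OPT}_\sigma$ and let $\mu=m_0+\nu$. If $n_t>0$, then $2I(p_t,m_t)-\sigma I(p_t,\mu)\ge1$. Therefore

$$\sum_tn_t^2\le\int\sum_tw_t^2\Big(\frac2{m_t}-\frac\sigma\mu\Big).$$

Fix $\tau$. Only indices with $\sigma m_t<2\mu$ can contribute positively, and these form an initial segment. The segment is empty if $\nu(\tau)=0$, because $m_t\ge m_0$ and $\sigma\ge2$.

On the segment, $m_t\ge m_0+S_t$ gives

$$0<2\mu-\sigma m_t\le2\nu-\sigma S_t,\qquad m_t\mu\ge S_t\nu .$$

Consequently,

$$\frac2{m_t}-\frac\sigma\mu=\frac{2\mu-\sigma m_t}{m_t\mu}\le\frac2{S_t}-\frac\sigma\nu .$$

By (2) with $z=\nu(\tau)/\sigma$, the integrand is at most $\kappa^2\nu(\tau)/\sigma$. Integrating and taking the infimum over $\nu$ proves the first bound. The second follows by Cauchy–Schwarz.

**Part (ii).** For fixed $\delta$ the bound is continuous in $C$. We may thus assume that some design $\mu$ has $|\mu|=C$ and $I(p_t,\mu)\le1$ for all $t$. Define

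$$A_t=\{m_t\le\mu/\delta\},\qquad c_t=\mu(A_t^c),\qquad T(\tau)=\max\{t\in\{0,\dots,K\}:\tau\in A_t\}.$$

The sets $A_t$ decrease from the whole space, so $0=c_0\le c_1\le\dots\le c_K\le C$.

*Targets with much mass on $A_t$.* Pointwise, $\sum_tw_t\mathbf 1_{A_t}\le m_{T(\tau)}\le\mu/\delta$. Hence $\sum_tn_tp_t(A_t)\le C/\delta$. The iterations with $p_t(A_t)>\delta$ therefore cost at most $C/\delta^2$ in total.

*The remaining targets.* Let $G=\{t:n_t>0,\ p_t(A_t)\le\delta\}$. Define the nondecreasing function $b(c)=(1-(1-\delta)^2/c)_+$, with $b(0)=0$. For $t\in G$,

$$\int_{A_t}\frac{p_t^2}{m_t}\ge1-\delta\int_{A_t^c}\frac{p_t^2}\mu\ge1-\delta,\qquad \int_{A_t}\frac{p_t^2}\mu\le1-\frac{p_t(A_t^c)^2}{c_t}\le b(c_t).$$

The first estimate uses (1), and the second uses Cauchy–Schwarz on $A_t^c$. The first also implies $p_t(A_t)>0$, so $b(c_t)>0$. Combining them,

$$(1-2\delta)\,n_t^2\le\int_{A_t}w_t^2\Big(\frac2{m_t}-\frac1{b(c_t)\mu}\Big).$$

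Sum over $t\in G$ and fix $\tau$. Only indices $t\le T(\tau)$ appear. For these, $b(c_t)\le b(c_{T(\tau)})$ and $m_t\ge\sum_{s\in G,\,s\le t}w_s$. Applying (2) to this subsequence bounds the integrand by $\kappa^2b(c_{T(\tau)})\mu(\tau)$.

With $c_{K+1}:=C$, the set $\{T=t\}$ has $\mu$-mass $c_{t+1}-c_t$. Thus

$$(1-2\delta)\sum_{t\in G}n_t^2\le\kappa^2\sum_{t=0}^Kb(c_t)(c_{t+1}-c_t)\le\kappa^2\int_0^Cb(c)\,dc .$$

Since $b(c)\le(1-1/c)_++2\delta$, the last integral is at most $\Phi(C)+2\delta C$. Cauchy–Schwarz over $G$ completes the proof. ∎

### B.3. Proof of Theorem 3.2

In a one-step task with $k$ states, write $m(s,a)=y(s,a)/k$. A function $m\ge0$ is a design exactly when $\sum_ay(s,a)$ is the same in all states, and this common value is $|m|$. Moreover,

$$I(p_\pi,m)=\frac1k\sum_{s,a}\frac{\pi(a|s)^2}{y(s,a)}. \tag{3}$$

Since $I$ is convex in $m$, averaging a valid randomized rule of finite expected cost gives a valid deterministic rule with that cost. It suffices to treat deterministic rules.

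**Parameters.** Fix positive integers $g_1,\dots,g_J$, and let $w_j=1/g_j$ with partial sums $S_j$. By rational approximation and homogeneity, $F(w)/\|w\|_2$ can be made arbitrarily close to $\kappa$. Let $Q$ be a common multiple of the $g_j$, and let $L=QS_J$. Fix $\Psi>0$, to be chosen below, and put

$$h=\frac{Q^2\|w\|_2^2}k,\qquad R=\lfloor\Psi/h\rfloor,\qquad M=Rk,\qquad\eta=\frac{w_1}M .$$

Let $k$ be the largest integer for which $M+L\le K$. As $K\to\infty$,

$$k\to\infty,\qquad \frac MK\to1,\qquad R=(1+o(1))\frac{\sqrt{K\Psi}}{Q\|w\|_2}. \tag{4}$$

Take $K$ large enough that $k\ge L$ and $R\ge1$. The actions are $0,1,\dots,\lceil K/\eta\rceil+RQ$.

**The family.** There are $M$ *jobs*. Job $i$ belongs to round $\lceil i/k\rceil$ and occupies state $i\bmod k$ during iterations $i,\dots,i+L-1$. Each state has one job per round, and its jobs do not overlap.

A job owns a list of $Q$ distinct nonzero actions, disjoint from the lists of the other jobs in its state. It runs through stages $j=1,\dots,J$. In stage $j$, the list is split into $Qw_j$ consecutive groups of size $g_j$. The target is uniform on each group in turn, for one iteration each.

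A state with no running job is *idle*. There the target plays a background distribution, specified below, which depends only on that state's completed jobs. The family consists of all choices of the lists.

Jobs that run simultaneously are at distinct positions of the common $L$-step schedule. Hence, at every iteration,

$$\sum_{s\text{ not idle}}\ \sum_a\pi_t(a|s)^2\le\sum_j(Qw_j)\,w_j=Q\|w\|_2^2=\frac{kh}Q. \tag{5}$$

**The online cost.** We may assume that the rule has $N\le K$ throughout the family, since otherwise the claim holds. The source data below put no mass on nonzero actions.

The first $i-1$ targets, and thus $m_{i-1}$, depend only on the first $i-1$ lists. In the state $s$ of job $i$, at most $K/\eta$ nonzero actions have $y_{i-1}(s,a)>\eta$. We can therefore give job $i$ a list of $Q$ unused actions with $y_{i-1}(s,a)\le\eta$. This defines one sequence of the family.

Let $N_{i,j}$ be the cost incurred during the first $j$ stages of job $i$. At the end of stage $j$, the values $y(s,a)$ of its $Q$ actions sum to at most $Q\eta+N_{i,j}$. Each action is shown once in that stage, with probability $w_j$, and $y$ only grows. By (3) and Cauchy–Schwarz, the stage contributes at least

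$$\frac{w_j^2Q^2}{k\,(Q\eta+N_{i,j})}$$

to $\sum_tI(p_t,m_t)$.

The first $j$ stages last $QS_j$ iterations, and jobs start at distinct times. Hence $\sum_iN_{i,j}\le QS_jN$. Using validity, Cauchy–Schwarz over the jobs, and $M\eta=w_1\le S_j$, we obtain

$$K\ge\sum_tI(p_t,m_t)\ge\sum_j\frac{w_j^2\,QM^2}{k\,(M\eta+S_jN)}\ge\frac{QM^2F(w)}{k\,(N+1)} .$$

By (4),

$$N\ge QF(w)\,R\,\frac MK-1=(1-o(1))\frac{F(w)}{\|w\|_2}\sqrt{K\Psi}. \tag{6}$$

**The hindsight design for (i).** Fix $0<\beta<1/\sigma$ and let $\Psi=\beta C$. The background plays action $0$. The source data have $y_0(s,0)=(1/\sigma-\beta)^{-1}$ and vanish elsewhere.

Give every action of every job the value $y=h/(Q\beta)$. This is a design of mass $Rh/\beta\le C$. Once the source data are added, the idle states contribute at most $1/\sigma-\beta$ to (3). By (5), the other states contribute at most $\beta$. Thus $\mathrm{OPT}_\sigma\le C$.

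**The hindsight design for (ii).** Fix $1<d_0<C$ and $0<\Psi<\Phi(C)-\Phi(d_0)$. Note that $\Phi'(d)=1-1/d$, and define

$$d_r=d_{r-1}+\frac h{\Phi'(d_{r-1})},\qquad r=1,\dots,R .$$

Set $y(s,0)=d_0$, and give each action of a round-$r$ job the value $y=(d_r-d_{r-1})/Q$. This is a design of mass $d_R$. Since $0<\Phi''\le1$ on $[1,\infty)$, Taylor's theorem gives

$$\Phi(d_R)\le\Phi(d_0)+R\Big(h+\frac{h^2}{2\Phi'(d_0)^2}\Big)\le\Phi(d_0)+\Psi+O(h).$$

So $d_R\le C$ for large $K$.

The background of an idle state is proportional to $y(s,\cdot)$ on action $0$ and the actions of its completed jobs. If $r'$ of its jobs are completed, the state contributes exactly $1/(kd_{r'})$ to (3).

Consider iteration $t$, and let $r=\min\{\lceil t/k\rceil,R\}$.

- Every idle state has completed at least $r-1$ jobs. The idle states therefore contribute at most $1/d_{r-1}$ in total.
- Every running job belongs to a round at most $r$, so its actions have $y\ge h/(Q\Phi'(d_{r-1}))$. By (5), these jobs contribute at most $\Phi'(d_{r-1})=1-1/d_{r-1}$.

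The two bounds sum to one, so $\mathrm{OPT}\le C$.

**Conclusion.** We can take $\Psi$ arbitrarily close to $C/\sigma$ in case (i), and to $\Phi(C)$ in case (ii). We can also take $F(w)/\|w\|_2$ arbitrarily close to $\kappa$. Both claims follow from (6). ∎

### B.4. Proof of Corollary 3.1

Take $\delta=K^{-1/6}$ in Theorem 3.1(ii). For fixed $C>1$ this gives $U(K,C)=(\kappa+o(1))\sqrt{K\Phi(C)}$, which matches Theorem 3.2(ii). Taking $C=\mathrm{OPT}\ge1$ gives, uniformly over tasks and sequences,

$$\frac N{\mathrm{OPT}}\le\kappa\sqrt{K\,\frac{\gamma^2+2\delta}{1-2\delta}}+K^{1/3}.$$

For the converse, apply Theorem 3.2(ii) at the maximizer of $\Phi(C)/C^2$. The derivative of this function has the sign of $2\ln C-(C-1)$. The maximizer is thus $C=3.5128\ldots$, and $\gamma=0.3190\ldots$. Lemma 2.1 gives the stated range. ∎

### B.5. Proof of Proposition 3.1

At iteration $t$, let $s_t=t\bmod k$. The target has mean $b_t$ in state $s_t$ and mean zero elsewhere. Let $B_t=\{s_t\}\times[b_t-1,b_t+1]$. Since $m_{t-1}$ is finite, we can choose $b_t$ so that $m_{t-1}(B_t)\le0.004/K$.

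We have $p_t(B_t)\ge0.68/k$. By Cauchy–Schwarz, every $m$ satisfies

$$I(p_t,m)\ge\frac{p_t(B_t)^2}{m(B_t)}\ge\frac{0.46}{K\,m(B_t)} .$$

A batch of mass $n_t$ adds at most $n_t/k$ to $B_t$. Validity therefore forces $n_t\ge0.45/k$, so $N\ge0.45k$. The same display gives $\mathrm{ESS}(p_t,m_{t-1})<0.01$, so the linear rule takes $n_t\ge0.99$ at every iteration.

For the hindsight design, use the action measure

$$2\,\mathcal N(0,1)+\frac2k\sum_{t:\,s_t=s}\mathcal N(b_t,1)$$

in state $s$. It has mass $4$ in every state. For each target it gives $I\le\frac1k\big(\frac{k-1}2+\frac k2\big)\le1$. ∎

### B.6. Proof of Theorem 4.1

**Part (i).** We use the notation of Appendix A. Condition on the pilots before iteration $t$. For fixed $n\ge\ell$, the quantity $\ell^2\widehat I_t(n)$ is a sum of independent $[0,1]$-valued variables, and its mean is $\ell^2I_t(n)$. We apply the multiplicative Chernoff bounds at two points.

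- If $I_t(\ell)>1/D$, let $n^-$ solve $I_t(n^-)=1/D$. Then $\widehat I_t(n^-)>(1-\eta)/D$, and hence $n_t>n^-$, except with probability at most $e^{-\eta^2\ell^2/(2D)}$.
- Let $n^+=\min\{n\ge\ell:I_t(n)\le1/D'\}$. Then $\widehat I_t(n^+)\le(1+\eta)/D'=(1-\eta)/D$, and hence $n_t\le n^+$, except with probability at most $e^{-\eta^2\ell^2/(3D')}$.

Each failure probability is at most $\varepsilon^3/(2K)$. So, with probability at least $1-\varepsilon^3$, for all $t$,

$$I_t(n_t)\le1/D,\qquad\text{and}\qquad I_t(n_t)\ge1/D'\ \text{ whenever }n_t>\ell. \tag{7}$$

*Accuracy.* The targets are fixed and the batch sizes depend only on the pilots. Given all pilots, the dataset therefore follows a fixed design. On the event (7), the conditional mean squared error is at most $1/D$. Off this event it is at most $4$. The total is at most $1/D+4\varepsilon^3=\varepsilon^2$.

*Cost.* On the event (7), the sequences

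$$n_t'=\frac{n_t\mathbf 1\{n_t>\ell\}}{D'},\qquad m_t'=\frac{m_{t-1}+n_tp_t}{D'},\qquad m_0'=0$$

satisfy (1). Hence $\sum_tn'_t\le U(K,C)$. Also, $n_t\le\max\{\ell,D'\}$ always holds, because $\widehat I_t(n)\le1/n$. Therefore

$$\mathbb E\mathcal T\le D'\,U(K,C)+K(2\ell+1)+\varepsilon^3KD'.$$

As $\varepsilon\to0$, we have $\varepsilon^2D'\to1$ and $\varepsilon^2\ell\to0$. This proves (i).

**Part (ii).** We use a Bayes-risk bound to turn a procedure into a valid rule. We may assume $\varepsilon<1$ and $\sup\mathbb E\mathcal T<\infty$. Let $\lambda=1/\varepsilon$.

For each state-action pair $x$, let the return be $\pm1$ with mean $\rho_x$. Give the variables $(1+\rho_x)/2$ independent $\mathrm{Beta}(\frac{\lambda-1}2,\frac{\lambda-1}2)$ priors, so that $\mathbb E\rho_x^2=1/\lambda$. Expectations below include this prior.

Let $Z_t(x)$ count the visits to $x$ before the $t$-th report. The likelihood factorizes over $x$, also under adaptive sampling and stopping. Given the history at that report, the $\rho_x$ are therefore independent with rescaled Beta laws. If $\hat\rho_x$ is the posterior mean, the posterior variance is $(1-\hat\rho_x^2)/(Z_t(x)+\lambda)$.

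Since $J(\pi_t)=\sum_xp_t(x)\rho_x$, accuracy implies

$$\varepsilon^2\ge\sum_xp_t(x)^2\,\mathbb E\frac{1-\hat\rho_x^2}{Z_t(x)+\lambda}\ge\sum_xp_t(x)^2\,\frac{\big(\mathbb E\sqrt{1-\hat\rho_x^2}\big)^2}{\mathbb EZ_t(x)+\lambda}\ge(1-\varepsilon)^2\sum_x\frac{p_t(x)^2}{\mathbb EZ_t(x)+\lambda}.$$

The second step is Cauchy–Schwarz. The third uses $\sqrt{1-\hat\rho_x^2}\ge1-\hat\rho_x^2$ and $\mathbb E\hat\rho_x^2\le\mathbb E\rho_x^2=\varepsilon$.

For $t\ge1$, define

$$m_t(x)=\frac{\varepsilon^2}{(1-\varepsilon)^2}\big(\mathbb EZ_t(x)+\lambda\big).$$

Then $I(p_t,m_t)\le1$. The function $m_t$ is nondecreasing in $t$ and depends only on $\pi_1,\dots,\pi_t$. It has equal mass in all states, because the state of each new episode is uniform and independent of the decision to run it. So $(m_t)$ is a valid rule on the family.

Its cost is at most

$$\frac{\varepsilon^2\sup\mathbb E\mathcal T+\varepsilon X}{(1-\varepsilon)^2},$$

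where the number $X$ of state-action pairs does not depend on $\varepsilon$. Applying Theorem 3.2(ii) and letting $\varepsilon\to0$ proves (ii). ∎
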